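\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\row}{\mathit{row}}

\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\boxtimes$\par\medskip}
\newenvironment{proof-of-claim}{\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\par\medskip}

\begin{document}

\title{Discounted Coalition Logic in Future Money:\\ Decidable for One Agent, Highly Undecidable for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When costs are discounted, a budget inside a nested statement about strategies can be measured either in today's money or in the money of the moment when the inner strategy starts. Bozzone and Naumov gave a complete logical system for the first reading. The paper shows that the second reading has no recursive axiomatization once there are two agents. For rational budgets, any rational discount factor in $(0,1)$, and any finite set of at least two agents, validity is $\Pi^1_1$-complete and validity in finite games is not recursively enumerable. For formulae whose coalitions have at most one member, validity is decidable.
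\end{abstract}

\section{Introduction}

Several logics describe what coalitions can achieve with limited resources. Resource-Bounded Coalition Logic~\cite{rbcl} and Resource-Bounded ATL~\cite{rbatl} both have complete axiomatizations, but they give the same weight to present and future costs. Bozzone and Naumov~\cite{bn} introduced discounting into this line of work. Their formula $[C]_x\phi$ says that coalition $C$ can keep $\phi$ true forever at a total discounted cost of at most $x(a)$ to each member $a$. They proved that four axioms capture all properties of this modality.

Their theorem depends on a choice that matters only when modalities are nested. To see this choice, consider the game in Figure~\ref{example figure} with discount factor $\gamma=1/2$. Agent $a$ owns a machine, and variable $p$ means that the machine works. In state $w$ the machine is under warranty. In state $v$ the agent either pays $1$ for a year of service or lets the machine break. Starting from $w$, keeping the machine working costs $0+\frac12+\frac14+\dots=1$. Thus, formula $[a]_1p$ holds in $w$.

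\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node[circle,draw,label=below:$p$] (w) at (0,0) {$w$};
\node[circle,draw,label=below:$p$] (v) at (2.5,0) {$v$};
\node[circle,draw,label=below:$\neg p$] (s) at (5,0) {$s$};
\draw[->] (w) -- node[above] {$0$} (v);
\draw[->] (v) -- node[above] {$0$} (s);
\path[->] (v) edge[loop above] node {$1$} (v);
\path[->] (s) edge[loop above] node {$0$} (s);
\end{tikzpicture}
\caption{A single-agent game. Edges are labeled with costs.}\label{example figure}
\end{figure}

Does $[a]_1[a]_1p$ hold in $w$? Starting from $v$, the service costs $1+\frac12+\dots=2$. This is $1$ in the money of state $w$, so the answer is yes if the inner budget is in {\em today's money}, as it is in~\cite{bn}. The answer is no if the inner budget is in {\em future money}, that is, if $[a]_1p$ is evaluated in $v$ exactly as it would be if the game began there. The second reading is the one used for continuation values in dynamic programming and repeated games. It is also the one obtained by adding discounting to the ``always'' operator of Resource-Bounded ATL in the direct way. Bozzone and Naumov remark that it invalidates their Transitivity axiom, and they do not study it further.

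In this paper we show that no change of the axioms can repair this. Let the discount factor and all budgets be rational and the set of agents be finite. We prove the following about the future-money semantics.
\begin{enumerate}
\item With at least two agents, the set of valid formulae is $\Pi^1_1$-complete (Theorem~\ref{main theorem}). Thus, it is not arithmetical, and it has no recursive axiomatization.
\item With at least two agents, the logic of any class of games that contains all finite games is not recursively enumerable (Theorem~\ref{finite theorem}).
\item Validity is decidable for formulae in which each coalition has at most one member (Theorem~\ref{decidability theorem}).
\end{enumerate}
With a third agent, both lower bounds hold even for deterministic games that never terminate (Corollary~\ref{deterministic corollary}). The lower bounds pass to every extension of the language over the same games.

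The language has no ``next'' operator, no rewards, and no way to compare two costs. The source of its power is that an unspent budget grows by a factor of at most $1/\gamma$ per step. Suppose that $[a]_1h$ holds now and that $[a]_{1/\gamma}h\to q$ holds everywhere. Then agent $a$ can keep $q$ true for one more step, but not necessarily for two. We use such short-lived abilities to impose linear inequalities between the budgets needed in different states. With two agents, a vector $(r,-r)$ turns inequalities into equalities, and the digits of $r$ can store a row of a tiling.

The closest negative result that we know is the high undecidability of probabilistic CTL, due to Chodil and Ku\v{c}era~\cite{ck}. They also store data in planar vectors attached to states, using a next operator and exact probabilities. Almagor, Boker, and Kupferman~\cite{abk} discount truth values rather than costs, and obtain undecidability after adding an averaging operator. Exact questions about discounted sums in a given graph lead to the target discounted-sum problem, which is decidable when $1/\gamma$ is an integer~\cite{bho}. Our results are about validity, and they cover these factors too. We borrow the canonical mechanism from~\cite{bn}. The idea of computing on digits by means of union, intersection, and addition of sets of numbers appears in the work of Je\.z and Okhotin~\cite{jo}.

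\section{Outline}

Sections~\ref{game section}, \ref{syntax section}, and~\ref{semantics section} define the games, the language, and the future-money semantics. Section~\ref{ledger section} gives the construction from which all our models are obtained. Section~\ref{systems section} introduces systems of inequalities in the plane, and Section~\ref{encoding section} expresses them by formulae. Sections~\ref{hardness section} and~\ref{finite section} prove the two negative results. Section~\ref{decidability section} proves decidability, and Section~\ref{conclusion section} concludes. The $\Pi^1_1$ upper bound and two auxiliary proofs are in the appendix.

\section{Game Definition}\label{game section}

We fix a countably infinite set of propositional variables, a finite nonempty set of agents $\mathcal A$, and a rational discount factor $\gamma\in(0,1)$. Let $\beta=1/\gamma$. Subsets of $\mathcal A$ are called coalitions. The two definitions of this section come from~\cite{bn}.

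\begin{definition}
A game $(W,t,\Delta,\epsilon,M,\pi)$ consists of a set of states $W$, a terminal state $t\notin W$, a set of actions $\Delta$, a zero-cost action $\epsilon\in\Delta$, a function $\pi$ from variables to subsets of $W$, and a set of transitions
$$M\subseteq W\times\Delta^{\mathcal A}\times[0,\infty)^{\mathcal A}\times(W\cup\{t\})$$
such that
\begin{enumerate}
\item if $(w,\delta,u,w')\in M$ and $\delta(a)=\epsilon$, then $u(a)=0$,
\item each pair $(w,\delta)\in W\times\Delta^{\mathcal A}$ has at least one transition $(w,\delta,u,w')\in M$.
\end{enumerate}
\end{definition}
Number $u(a)$ is the cost of the transition to agent $a$. A game is {\em finite} if $W$, $\Delta$, and $M$ are finite. It is {\em deterministic} if the transition in item 2 is unique. An {\em action profile} of coalition $C$ is an element of $\Delta^C$.

\begin{definition}
A play is a sequence $w_0,\delta_0,u_0,w_1,\dots,u_{n-1},w_n$, where $n\ge0$ and $(w_i,\delta_i,u_i,w_{i+1})\in M$ for each $i<n$. A strategy of coalition $C$ maps plays to action profiles of $C$. A play satisfies the strategy if each $\delta_i$ agrees on $C$ with the profile assigned to the part of the play that ends in $w_i$.
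\end{definition}

Vectors are compared coordinatewise, and $x<y$ means that the inequality is strict in {\em every} coordinate. A subscript, as in $u\le_C x$, restricts the comparison to $C$. If $x\in\mathbb R^C$, then $x-u$ is computed on $C$. A number used in place of a vector stands for the constant vector.

\section{Syntax}\label{syntax section}

Formulae are given by the grammar
$$\phi:=p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;[C]_x\phi,$$
where $C$ is a coalition and $x$ maps $C$ to nonnegative rational numbers. The language of~\cite{bn} allows real budgets. We use rational ones so that formulae are finite objects. Other Boolean connectives and the constant $\top$ are defined as usual. We write $\Box$ for the modality of the empty coalition.

\section{Semantics}\label{semantics section}

\begin{definition}\label{sat}
For a state $w\in W$, a set $U\subseteq W$, and a vector $x\in\mathbb R^C$, let $w\Vdash[C]_xU$ if coalition $C$ has a strategy such that each play $w_0,\delta_0,u_0,\dots,w_n$ that starts in $w$ and satisfies the strategy has the following properties:
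\begin{enumerate}
\item $\sum_{i<n}\gamma^iu_i\le_C x$,
\item $w_n\in U\cup\{t\}$.
\end{enumerate}
Let $w\Vdash p$ if $w\in\pi(p)$, let Boolean connectives have their usual meaning, and let $w\Vdash[C]_x\phi$ if $w\Vdash[C]_x\{v\in W\;|\;v\Vdash\phi\}$.
\end{definition}

The only difference from~\cite{bn} is that there the budgets inside $\phi$ are divided by $\gamma^n$ before $\phi$ is evaluated in $w_n$. A formula is {\em valid} if it holds in all states of all games and {\em satisfiable} if it holds in at least one.

In proofs we use notation $w\Vdash[C]_x\phi$ for real vectors $x$ as well. This statement implies that $x\ge0$ and $w\Vdash\phi$, and it remains true if $x$ is increased. Formula $\Box\phi$ says that $\phi$ holds in all reachable states.

We say that an action profile $\alpha$ of coalition $C$ {\em leads from $(w,x)$ into} a set $Z$ if, for each transition $(w,\delta,u,w')$ with $\delta=_C\alpha$, we have $u\le_Cx$ and either $w'=t$ or $(w',\beta(x-u))\in Z$.

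\begin{lemma}\label{fixed point lemma}
The set $\{(w,x)\;|\;w\Vdash[C]_xU\}$ is the largest set $Z\subseteq U\times[0,\infty)^C$ such that from each pair in $Z$ some action profile leads into $Z$.
\end{lemma}
\begin{proof}
The first move of a strategy for $w\Vdash[C]_xU$ leads into this set, because after a transition of cost $u$ the rest of the strategy stays within budget $\beta(x-u)$. Conversely, let $Z$ have the stated property and $(w,x)\in Z$. After $n$ transitions, the coalition computes $x_n=\beta^n(x-\sum_{i<n}\gamma^iu_i)$ and uses a profile that leads from $(w_n,x_n)$ into $Z$. By induction, $x_n\ge0$ and, unless $w_n=t$, also $(w_n,x_n)\in Z$. This gives both properties in Definition~\ref{sat}.
\end{proof}

In particular, if $w\in U$, $x\ge 0$, and some profile leads from $(w,x)$ into this largest set, then $w\Vdash[C]_xU$.

\section{Ledgers}\label{ledger section}

In this section we adapt the canonical mechanism of~\cite{bn} to states that are not maximal consistent sets.

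\begin{definition}
A promise is a triple $(D,y,\psi)$, where $D$ is a coalition, $y\in[0,\infty)^D$, and $\psi$ is a formula. A ledger is a set $W$ in which each element $w$ has a set of formulae $L(w)$, called its label, and a set of promises $P(w)$, such that $(D,y,\psi)\in P(w)$ implies $\psi\in L(w)$.
\end{definition}
Let $\hat\psi=\{w\;|\;\psi\in L(w)\}$. Each ledger defines a game with states $W$ and valuation $\pi(p)=\hat p$. Its actions are $\epsilon$ and the promises that occur in the ledger. In state $w$, a complete profile $\delta$ {\em invokes} promise $(D,y,\psi)\in P(w)$ if all members of $D$ choose this promise as their action.

\begin{definition}\label{ledger mechanism}
A tuple $(w,\delta,u,w')$ with $u\ge0$ is a transition if $u(a)=0$ for each agent $a$ who takes part in no invoked promise and, for each invoked promise $(D,y,\psi)$,
\begin{enumerate}
\item if $w'=t$, then $u=_Dy$,
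\item if $w'\ne t$, then $(D,\beta(y-u),\psi)\in P(w')$.
\end{enumerate}
\end{definition}
Each pair $(w,\delta)$ has a {\em terminal transition}, which charges all invoked promises in full. A ledger with finitely many states and promises defines a finite game.

\begin{lemma}\label{promise lemma}
If $(D,y,\psi)\in P(w)$, then $w\Vdash[D]_y\hat\psi$.
\end{lemma}
\begin{proof}
Invoking the promise leads into the set $\{(w',y')\;|\;(D,y',\psi)\in P(w')\}$, so Lemma~\ref{fixed point lemma} applies.
\end{proof}

A {\em type} for a formula $\Theta$ is a set $T$ of subformulae of $\Theta$ that respects the truth tables of $\neg$ and $\to$ and contains $\psi$ whenever it contains $[D]_y\psi$. Its {\em standing promises} are the triples $(D,y,\psi)$ with $[D]_y\psi\in T$. By $T_w$ we denote the type that consists of the subformulae true in state $w$.

\begin{lemma}\label{truth lemma}
Suppose that, for each state $w$ of a ledger, $L(w)$ is a type, $P(w)$ contains its standing promises, and $w\nVdash[C]_x\hat\phi$ for each subformula $[C]_x\phi\notin L(w)$. Then $T_w=L(w)$ for each $w$.
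\end{lemma}
\begin{proof}
By induction, each subformula $\phi$ is true exactly on $\hat\phi$. In the modal case, one inclusion is Lemma~\ref{promise lemma} and the other is the last assumption.
\end{proof}

\section{Splitting Systems}\label{systems section}

From here to the end of Section~\ref{finite section}, we fix two distinct agents $a$ and $b$ and write vectors in $\mathbb R^2$ as $e=(e(a),e(b))$.

\begin{definition}
A splitting system has a finite set of modes with an initial mode $q_0$. Each mode $q$ has
\begin{enumerate}
\item a box $B_q=\{e\in\mathbb R^2\;|\;l_q<e\le m_q\}$, where $l_q<m_q$ are rational vectors,
\item a finite set of demands, each of which is a finite set of rules.
\end{enumerate}
A rule is an expression $V+\mu_1q_1+\dots+\mu_nq_n$, where $n\ge0$, $V\subseteq\mathbb R^2$, each $\mu_j$ is a positive number, and each $q_j$ is a mode.
\end{definition}

\begin{definition}\label{solution}
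A solution is a family of sets $E_q\subseteq B_q$ such that $E_{q_0}\neq\varnothing$ and, for each mode $q$, each $e\in E_q$, and each demand of $q$, there are a rule $V+\mu_1q_1+\dots+\mu_nq_n$ in this demand and vectors $v\in V$ and $e_j\in E_{q_j}$ with
$$e>v+\mu_1e_1+\dots+\mu_ne_n.$$
A solution is finite if all sets $E_q$ are finite.
\end{definition}
Informally, each vector must pay for an immediate expense and for several later vectors. This resembles the self-generating sets of repeated games~\cite{aps}.

We use two kinds of systems. A system is {\em basic} if, for some $k\ge1$, all of its rules have the form
$$\{c\}+\gamma^2q_1+\gamma^3q_2+\dots+\gamma^{k+1}q_k,\qquad c\in\mathbb Q^2.$$
Now let $\lambda=\gamma^N$ for an integer $N\ge3$. Consider a finite directed graph with a start vertex and with edges labeled by rational vectors. The set of sums $\sum_i\lambda^ic_i$ over the label sequences $c_0,c_1,\dots$ of infinite paths from the start vertex is called {\em regular}. A system is {\em regular} if, for one such $\lambda$, all of its rules have the form $V$, $V+\lambda q_1$, or $V+\lambda q_1+\lambda^2q_2$, where each $V$ is a regular set given by its graph. The next lemma is proved in the appendix.

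\begin{lemma}\label{expansion lemma}
From a regular system one can compute a basic system that has a solution (a finite solution) iff the regular system has a solution (a finite solution).
\end{lemma}

\section{From Systems to Formulae}\label{encoding section}

In this section we construct, from a basic system, a formula $\Theta$ that is satisfiable iff the system has a solution.

Let $\theta=(1+\beta)/2$, so that $1<\theta<\beta<\theta^2$. Let $\kappa=\min\{1,(\beta-1)/2\}$ and
$$X_0=\theta+1,\qquad X_1=\theta^2+\beta,\qquad X_{j+1}=\theta+\beta(X_j-1)\quad(1\le j\le k).$$
All numbers $X_j$ are larger than $2$. Choose a rational $\eta>0$ so small that
\begin{gather}
(k+1)\beta^{k+1}\eta<\kappa,\label{eta one}\\
\beta(\theta+\eta)<\theta^3\quad\text{and}\quad\theta^{i+1}+\eta\le\beta(\theta^i-\eta)\ \text{ for }i=0,1,2.\label{eta two}
\end{gather}

We make two changes to the system that affect neither solvability nor finite solvability. First, we multiply all vectors $l_q$, $m_q$, and $c$ by one positive rational number so that their coordinates lie in $[-\eta,\eta]$. Second, we take three copies of each mode, so that each mode has a {\em grade} $g\in\mathbb Z_3$ and its rules mention only modes of grade $g+1$. Rules of different modes are treated as different objects.

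A {\em slot} is a pair $(\rho,j)$, where $\rho$ is a rule and $1\le j\le k$. The mode of this slot is the $j$-th mode in $\rho$. There is one more slot $s_0$, whose mode is $q_0$. The grade of a slot is that of its mode. For each slot $s$ we use variables $h_s$ and $f_s$ and three more variables $p^0_s,p^1_s,p^2_s$, which we call {\em markers}. For a variable $h$ and a vector $y$, let
$$h\preceq y\ \equiv\ [a]_{y(a)}h\wedge[b]_{y(b)}h,\qquad\qquad h\succ y\ \equiv\ \neg[a]_{y(a)}h\wedge\neg[b]_{y(b)}h.$$

\begin{definition}\label{formula}
Formula $\Theta$ is $p^1_{s_0}\wedge\Box\chi$, where $\chi$ is the conjunction of the clauses below. Here $s$ ranges over slots, $q$ is the mode of $s$, and $D$ ranges over the demands of $q$. In the last three clauses, $\rho$ ranges over the rules of $q$ and $c$ is the constant of $\rho$.
\begin{enumerate}
\item[C1.] $p^0_s\to(h_s\succ1-\eta)\wedge(h_s\preceq1)\wedge(f_s\preceq0)$,
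\item[C2.] $p^1_s\to(h_s\succ\theta+l_q)\wedge(h_s\preceq\theta+m_q)\wedge(f_s\preceq X_0+\kappa)\wedge\neg[a,b]_{X_0}f_s$,
\item[C3.] $p^2_s\to(h_s\succ\theta^2)\wedge\bigwedge_D\bigvee_{\rho\in D}p^0_{(\rho,1)}$,
\item[C4.] $(h_s\preceq\beta)\to p^0_s\vee p^1_s$,
\item[C5.] $(h_s\preceq\beta(\theta+\eta))\to p^0_s\vee p^1_s\vee p^2_s$,
\item[C6.] $p^0_{(\rho,j)}\to(f_s\preceq X_j+\kappa)$, for $1\le j\le k$,
\item[C7.] $p^1_{(\rho,j)}\to p^0_{(\rho,j+1)}$, for $1\le j<k$,
\item[C8.] $p^1_{(\rho,k)}\to(f_s\preceq X_{k+1}-\beta^{k+1}c)$.
\end{enumerate}
\end{definition}

Informally, the cost of maintaining $h_s$ is about $\theta^i$ at marker $p^i_s$, and cost $\theta+e$ at marker $p^1_s$ represents vector $e$. Clause C2 says that the two agents cannot maintain $f_s$ with budget $X_0$. They can try to do so by maintaining $h_s,h_{(\rho,1)},\dots,h_{(\rho,k)}$ for one step each. By clause C8, this attempt succeeds unless the inequality of rule $\rho$ holds.

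\begin{lemma}\label{step lemma}
Suppose that $x\ge0$ and $w\nVdash[a,b]_xf$.
\begin{enumerate}
\item If $w\Vdash f\preceq z$, then $x<z$.
\item If $w\Vdash f$, $w\Vdash h\preceq y$, and $y\le x$, then there are a successor $w'\in W$ of $w$ and a vector $y'$ such that $0\le y'\le\beta y$, $w'\Vdash h\preceq y'$, and $w'\nVdash[a,b]_{y'+\beta(x-y)}f$.
\end{enumerate}
\end{lemma}
\begin{proof}
If, say, $x(a)\ge z(a)$, then agent $a$ can maintain $f$ within her budget while agent $b$ plays $\epsilon$. This proves part 1. For part 2, let each of the two agents use the action that Lemma~\ref{fixed point lemma} provides for maintaining $h$. Each resulting transition has cost $u\le y\le x$ on $\{a,b\}$. By the remark after Lemma~\ref{fixed point lemma}, one of these transitions ends in a state $w'\neq t$ with $w'\nVdash[a,b]_{\beta(x-u)}f$. Take $y'=\beta(y-u)$.
\end{proof}

\begin{lemma}\label{model to solution}
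If $\Theta$ is satisfiable, then the system has a solution.
\end{lemma}
\begin{proof}
Consider only the states reachable from a state that satisfies $\Theta$. All clauses hold in them. Let $E_q$ be the set of all $e\in B_q$ such that $p^1_s$ and $h_s\preceq\theta+e$ hold together in some state, for some slot $s$ of mode $q$. Then $m_{q_0}\in E_{q_0}$ by C2. Fix $e\in E_q$, together with such a slot $s$ and state $w$, and fix a demand of $q$. We will use the fact that $h\succ z$ and $h\preceq y$ together imply $y>z$.

By C2, part 2 of Lemma~\ref{step lemma} applies in $w$ with $x=X_0$ and $y=\theta+e$. It gives a state $w_1$ and a vector $y'\le\beta(\theta+\eta)$ such that $w_1\Vdash h_s\preceq y'$ and $w_1\nVdash[a,b]_{x'}f_s$, where $x'=y'+\beta(1-e)\ge0$. By C5, one of the three markers of $s$ holds in $w_1$. Marker $p^0_s$ is impossible by C1 and part 1 of Lemma~\ref{step lemma}. If $p^1_s$ holds, then $y'>\theta-\eta$ by C2, so inequality~(\ref{eta one}) gives
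$$x'>X_0+(\beta-1)-(1+\beta)\eta>X_0+\kappa.$$
This contradicts C2 and part 1 of Lemma~\ref{step lemma}. Hence $w_1\Vdash p^2_s$. By C3, we have $y'>\theta^2$, so $x'>X_1-\beta e$. Also by C3, the demand has a rule $\rho=\{c\}+\gamma^2q_1+\dots+\gamma^{k+1}q_k$ such that $w_1\Vdash p^0_{(\rho,1)}$.

We now construct states $w_2,\dots,w_{k+1}$ and vectors $e_j\in E_{q_j}$. With $\xi_1=-\beta e$ and $\xi_{j+1}=e_j+\beta\xi_j$, they will satisfy
\begin{equation}\label{invariant}
w_j\nVdash[a,b]_{X_j+\xi_j}f_s\qquad(1\le j\le k+1),
\end{equation}
as well as $w_j\Vdash p^0_{(\rho,j)}$ and $w_{j+1}\Vdash p^1_{(\rho,j)}$ for $j\le k$. Statement~(\ref{invariant}) has been proved for $j=1$. Note that the coordinates of $\xi_j$ are at most $j\beta^j\eta<\kappa$ in absolute value.

Suppose that $w_j$ is given, where $j\le k$, and write $h$ for $h_{(\rho,j)}$. We have $w_j\Vdash f_s$ by C6, $w_j\Vdash h\preceq1$ by C1, and $X_j+\xi_j>1$. Thus, Lemma~\ref{step lemma} gives a state $w_{j+1}$ and a vector $y'\le\beta$ such that $w_{j+1}\Vdash h\preceq y'$ and $w_{j+1}\nVdash[a,b]_{x'}f_s$, where now $x'=y'+\beta(X_j+\xi_j-1)$. If $p^0_{(\rho,j)}$ holds in $w_{j+1}$, then $y'>1-\eta$ by C1, so
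$$x'>X_j+(\beta-1)(X_j-1)-(j+1)\beta^{j+1}\eta>X_j+\kappa.$$
This contradicts C6 and part 1 of Lemma~\ref{step lemma}. Hence $w_{j+1}\Vdash p^1_{(\rho,j)}$ by C4. Let $e_j$ be the coordinatewise minimum of $y'-\theta$ and $m_{q_j}$. Then $e_j\in E_{q_j}$ by C2. Moreover, $x'\ge X_{j+1}+\xi_{j+1}$, which gives~(\ref{invariant}) for $j+1$. If $j<k$, then C7 provides the marker needed to continue.

Finally, C8, statement~(\ref{invariant}), and part 1 of Lemma~\ref{step lemma} imply that
$$\beta^{k+1}\Big(\sum_{j=1}^k\gamma^{j+1}e_j-e\Big)=\xi_{k+1}<-\beta^{k+1}c.$$
Therefore, $e>c+\sum_j\gamma^{j+1}e_j$.
\end{proof}

\begin{lemma}\label{solution to model}
If the system has a solution, then $\Theta$ is satisfiable. If it has a finite solution, then $\Theta$ is satisfiable in a finite game.
\end{lemma}
\begin{proof}
For each mode $q$, vector $e\in E_q$, and demand of $q$, fix a {\em witness} $\omega=(\rho,e_1,\dots,e_k)$ as in Definition~\ref{solution}. Fix also a number $\zeta=\zeta(q,e)\in(0,\eta]$ such that each of the finitely many witnesses of $(q,e)$ satisfies
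\begin{equation}\label{witness}
e>c+\gamma\zeta+\sum_{j=1}^k\gamma^{j+1}e_j.
\end{equation}

We define a ledger. It has the following {\em main states}.
\begin{enumerate}
\item The root has marker $p^1_{s_0}$ and {\em stores} some element of $E_{q_0}$ in slot $s_0$.
\item For each witness $\omega=(\rho,e_1,\dots,e_k)$ and $1\le j\le k$, state $(\omega,j)$ stores $e_j$ in slot $(\rho,j)$. It has marker $p^1_{(\rho,j)}$ and, if $j<k$, marker $p^0_{(\rho,j+1)}$.
\item For each slot $s$ of mode $q$ and each $e\in E_q$, state $(s,e)$ has marker $p^2_s$. It also has marker $p^0_{(\rho,1)}$ for the rule $\rho$ of each witness of $(q,e)$.
\end{enumerate}
We say that variable $h$ has {\em price} $y$ in a state if the state has promises $(\{a\},y(a),h)$ and $(\{b\},y(b),h)$. The promises of main states are given by the following prices. Variable $h_s$ has price $1$ at marker $p^0_s$, price $\theta+e$ in a state that stores $e$ in slot $s$, and price $\theta^2+\zeta(q,e)$ in state $(s,e)$. Variable $f_s$ has price $y$ if $f_s\preceq y$ occurs in a clause whose premise is a marker of the state. Explicitly,
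\begin{itemize}
\item in state $(\omega,j)$, variable $f_r$ has a price when $r$ is $(\rho,j)$, or $(\rho,j+1)$, or a slot of the mode to which rule $\rho$ belongs;
\item in state $(s,e)$, variable $f_r$ can have a price only when $r$ has the same mode as $s$, and then the price is $X_1+\kappa$, or when $r$ has the next grade, and then the price is $0$.
\end{itemize}
Because of the grades, no variable has two prices in one state.

The remaining states are {\em sinks}. Consider all promises of main states, together with promises $(\{a\},\theta^3,h_s)$ and $(\{b\},\theta^3,h_s)$ for all $s$. A sink is any set of these promises that has at most one promise per agent, with one restriction: if it has two promises for the same variable $h_s$, then both amounts are $\theta^3$. The promises of a sink are its elements, and it has no markers. The label of any state consists of its markers and the variables in its promises. If the solution is finite, then so is the game.

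Charging $(1-\gamma)y$ leaves a promise of amount $y$ unchanged. Thus, if the invoked promises form a sink, then there is a transition to that sink.

\begin{claim}\label{price claim}
Let $h$ be one of the variables $h_s$ and $f_s$, and let $i\in\{a,b\}$. Then $w\Vdash[i]_yh$ iff $(\{i\},y',h)\in P(w)$ for some $y'\le y$.
\end{claim}
\begin{proof-of-claim}
One direction is Lemma~\ref{promise lemma}. Suppose there is no such promise, and let the other agents play $\epsilon$. If agent $i$ invokes a promise for $h$, then the terminal transition costs her more than $y$. Otherwise, there is a transition to a sink where $h$ is false.
\end{proof-of-claim}

By Claim~\ref{price claim}, all clauses hold in all states, except possibly for the last conjunct of C2. For C4 and C5, this uses $\beta<\theta^2$ and $\beta(\theta+\eta)<\theta^3$.

\begin{claim}\label{refutation claim}
Let $w$ be a main state in which $f_s$ has no price or has a price larger than $x$. Suppose that for each marker $p^i_r$ of $w$ with $i\in\{0,1\}$ there is a main state $w'$ with marker $p^{i+1}_r$ such that $w'\nVdash[a,b]_{y'+\beta(x-y)}f_s$, where $y$ and $y'$ are the prices of $h_r$ in $w$ and $w'$. Then $w\nVdash[a,b]_xf_s$.
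\end{claim}
\begin{proof-of-claim}
By Lemma~\ref{fixed point lemma}, it suffices to defeat each action profile of $\{a,b\}$. If one of the agents invokes a promise for $f_s$, then the terminal transition exceeds her budget. Suppose that both invoke their promises for the same variable $h_r$. Then $w$ has a marker $p^i_r$. If $i<2$, then there is a transition to $w'$ of cost $u=y-\gamma y'$, which is nonnegative by~(\ref{eta two}), and $\beta(x-u)=y'+\beta(x-y)$. If $i=2$, then, again by~(\ref{eta two}), there is a transition to the sink where $h_r$ has price $\theta^3$, and $f_s$ is false there. In all other cases the invoked promises form a sink where $f_s$ is false.
\end{proof-of-claim}

Let state $w$ store $e$ in a slot $s$ of mode $q$ and grade $g$. It remains to show that $w\nVdash[a,b]_{X_0}f_s$. Let $\xi_1=\zeta(q,e)-\beta e$. For a witness $\omega=(\rho,e_1,\dots,e_k)$ of $(q,e)$, let $\xi_{j+1}=e_j+\beta\xi_j$. Then $\xi_j\le(j+1)\beta^j\eta<\kappa$ for $j\le k$, and $\xi_{k+1}<-\beta^{k+1}c$ by~(\ref{witness}). Thus, for each $j\le k$, the price of $f_s$ in $(\omega,j)$ is larger than $X_{j+1}+\xi_{j+1}$. We claim that
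\begin{equation}\label{backward}
(\omega,j)\nVdash[a,b]_{X_{j+1}+\xi_{j+1}}f_s\qquad(1\le j\le k).
\end{equation}
This follows from Claim~\ref{refutation claim} by backward induction on $j$. For marker $p^1_{(\rho,j)}$, take $w'=((\rho,j),e_j)$. Variable $f_s$ is false there, since only variables of grades $g+1$ and $g+2$ have prices. For marker $p^0_{(\rho,j+1)}$, take $w'=(\omega,j+1)$. The new budget is $\theta+e_{j+1}+\beta(X_{j+1}+\xi_{j+1}-1)=X_{j+2}+\xi_{j+2}$, so the induction hypothesis applies.

In the same way, Claim~\ref{refutation claim} and statement~(\ref{backward}) for $j=1$, applied to all witnesses of $(q,e)$, give $(s,e)\nVdash[a,b]_{X_1+\xi_1}f_s$. Finally, apply Claim~\ref{refutation claim} to $w$ and $X_0$. For marker $p^1_s$, take $w'=(s,e)$, where the new budget is $\theta^2+\zeta+\beta(1-e)=X_1+\xi_1$. If $w$ has a second marker, then $w=(\omega',j)$ with $j<k$. For this marker take $w'=(\omega',j+1)$, where $f_s$ is false. Hence $w\nVdash[a,b]_{X_0}f_s$. Therefore, $\Theta$ holds in the root.
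\end{proof}

\section{High Undecidability}\label{hardness section}

We first describe how words are stored in numbers. Let the letters of a finite alphabet $\Sigma$ be distinct powers of $3$, the largest of which is $H$. Choose $N\ge3$ so that $\lambda=\gamma^N\le1/(8H)$. For a finite or infinite word $\sigma$, let $\val\sigma=\sum_{i\ge0}\sigma_i\lambda^i$, where $\sigma_i=0$ for positions outside the word. Note that $0\le\val\sigma<2H$. We write $\overline r$ for vector $(r,-r)$ and let $\lambda^\infty=0$.

\begin{lemma}\label{digit lemma}
\begin{enumerate}
\item If $d_0,d_1,\dots$ are integers with $|d_i|\le2H$ and $d_n$ is the first nonzero one, then $\sum_id_i\lambda^i$ has the sign of $d_n$ and absolute value larger than $\lambda^{n+1}$.
\item Let $\sigma,\sigma',\tau,\tau'$ be nonempty words such that $\tau$ and $\tau'$ have no common letter. Let $n\le|\tau'|$, where $n$ may be infinite. If
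$$\big|(\val\sigma-\lambda\val{\sigma'})-(\val\tau-\lambda\val{\tau'})\big|\le\lambda^{n+1},$$
then $\sigma_i=\tau_i$ and $\sigma'_i=\tau'_i$ for all $i<n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The terms after $d_n\lambda^n$ add up to at most $2H\lambda^{n+1}/(1-\lambda)\le\frac27\lambda^n$ in absolute value. This gives part 1. In part 2, it follows that $\sigma_i+\tau'_{i-1}=\tau_i+\sigma'_{i-1}$ for all $i\le n$. A sum of two numbers from $\Sigma\cup\{0\}$ determines these numbers up to order, by its ternary expansion. Since $\tau_i\ne\tau'_{i-1}$ for $0\le i\le n$, we get $\sigma_i=\tau_i$ and $\sigma'_{i-1}=\tau'_{i-1}$.
\end{proof}

We reduce from the {\em recurring tiling problem}. Its input is a finite set of square tiles with colored sides, one of which is designated. It asks whether $\mathbb N\times\mathbb N$ can be tiled so that adjacent sides have the same color and the designated tile occurs infinitely often in the first row. Harel~\cite{harel} proved that this problem is $\Sigma^1_1$-complete.

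Given an input, let $\Sigma$ consist of letters $1$ and $3$ and two disjoint copies of the set of tiles. For infinite words, let $\tau\triangleright\tau'$ if $\tau'$ is a row of horizontally matching tiles from one copy and either
\begin{itemize}
\item $\tau$ is a row of tiles from the other copy and $\tau'$ fits on top of it, or
\item $\tau\in\{1,3\}^\omega$ and $\tau'$ has the designated tile wherever $\tau$ has letter $1$.
\end{itemize}
Call a word {\em live} if it starts an infinite $\triangleright$-chain. A recurring tiling exists iff some live word in $\{1,3\}^\omega$ has infinitely many letters $1$. Let $K=\{\val\sigma\;|\;\sigma\in\{1,3\}^\omega\}$. The sets
$$V_\Sigma=\{\overline{\val\sigma}\;|\;\sigma\in\Sigma^\omega\},\qquad
V_\triangleright=\{\overline{\val\tau-\lambda\val{\tau'}}\;|\;\tau\triangleright\tau'\},\qquad
V_K=\{(-\lambda^3z,\lambda^{-2}z)\;|\;z\in K\}$$
are regular and compact. For $V_\triangleright$, a vertex of the graph remembers the last pair of letters, and the edge for pair $(\tau_i,\tau'_i)$ has label $\overline{\tau_i-\lambda\tau'_i}$.

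Consider the following regular system. Each box is $(-R,R]^2$, where $R=2H/\lambda^2+2$, cut by the indicated condition. Each demand consists of one rule, and mode $\row$ has two demands.
$$\begin{array}{c|c|l}
\text{mode}&\text{condition}&\text{demands}\\\hline
\row&\text{none}&V_\Sigma\quad\text{and}\quad V_\triangleright+\lambda\,\row\\
q_0&e(b)\le0&\{0\}+\lambda\,\row+\lambda^2q_1\\
q_1&e(a)>0&\{0\}+\lambda q_2\\
q_2&e(a)\le0&V_K+\lambda q_3\\
q_3&e(b)>0&\{0\}+\lambda q_0
\end{array}$$
Informally, the cycle of four modes forces an infinite descending sequence in $K$, and mode $\row$ checks that the limit of this sequence is the value of a live word.

\begin{lemma}\label{solution to tiling}
If this system has a solution, then there is a recurring tiling.
\end{lemma}
\begin{proof}
Let $F$ be the topological closure of $E_\row$.
\begin{claim}\label{live claim}
If $\sigma\in\Sigma^\omega$ and $\overline{\val\sigma}\in F$, then $\sigma$ is live.
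\end{claim}
\begin{proof-of-claim}
By compactness, elements of $F$ satisfy both demands of mode $\row$ with $\ge$ in place of $>$ and $F$ in place of $E_\row$. Thus, there are $\tau\triangleright\tau'$, $e'\in F$, and $\sigma'\in\Sigma^\omega$ such that
$$\overline{\val\sigma}\ge\overline{\val\tau-\lambda\val{\tau'}}+\lambda e'\qquad\text{and}\qquad e'\ge\overline{\val{\sigma'}}.$$
The first inequality gives $e'(a)+e'(b)\le0$, and the second gives $e'(a)+e'(b)\ge0$. Hence both are equalities. By Lemma~\ref{digit lemma}, $\sigma=\tau$ and $\sigma'=\tau'$. So $\sigma\triangleright\sigma'$ and $\overline{\val{\sigma'}}\in F$, and the argument can be repeated.
\end{proof-of-claim}

Start from an element of $E_{q_0}$ and follow the cycle. In round $n$ we obtain vectors $e^i_n\in E_{q_i}$, a vector $g_n\in E_\row$, and a number $z_n\in K$. The rules and the conditions on the boxes give
\begin{align*}
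0&\ge e^0_n(b)>\lambda g_n(b)+\lambda^2e^1_n(b)>\lambda g_n(b)+\lambda^3e^2_n(b)>\lambda g_n(b)+\lambda z_n,\\
0&\ge e^2_n(a)>-\lambda^3z_n+\lambda e^3_n(a)>-\lambda^3z_n+\lambda^2e^0_{n+1}(a)>-\lambda^3z_n+\lambda^3g_{n+1}(a).
\end{align*}
Also, $g_n(a)+g_n(b)>0$ by the first demand of mode $\row$. Hence
$$g_n(a)>-g_n(b)>z_n>g_{n+1}(a).$$
Thus, $z_n$ strictly decreases to a limit $\val\sigma\in K$, where $\sigma\in\{1,3\}^\omega$, and $g_n$ converges to $\overline{\val\sigma}$. By Claim~\ref{live claim}, word $\sigma$ is live. Consider the first position at which the word with value $z_n$ differs from $\sigma$. By part 1 of Lemma~\ref{digit lemma}, $\sigma$ has letter $1$ there, and these positions tend to infinity. Therefore, $\sigma$ has infinitely many letters $1$.
\end{proof}

\begin{lemma}\label{tiling to solution}
If there is a recurring tiling, then this system has a solution.
\end{lemma}
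\begin{proof}
Let $E_\row$ consist of vectors $\overline{\val\sigma}+\zeta$, where $\sigma$ is live and $0<\zeta\le1$. Both demands hold because $\zeta>\lambda\zeta>0$. Take a live word in $\{1,3\}^\omega$ with infinitely many letters $1$. Keep the first $n$ of them and replace the others with $3$. The resulting word is live. Denote its value by $r_n$, so that $r_0>r_1>\dots$. Choose a nonincreasing sequence $\zeta_n\in(0,1]$ such that
$$3\zeta_n<\lambda^2\min\{r_{2n}-r_{2n+1},\,r_{2n+1}-r_{2n+2}\}.$$
Let $g_n=\overline{r_{2n}}+\zeta_n$, $z_n=r_{2n+1}$, and $E_{q_i}=\{e^i_n\;|\;n\ge0\}$, where
\begin{align*}
e^0_n&=(\lambda g_n(a)+\zeta_n,\;0),&e^1_n&=(\zeta_n,\;\lambda^{-1}z_n+\zeta_n),\\
e^2_n&=(0,\;\lambda^{-2}z_n+\zeta_n),&e^3_n&=(\lambda^2z_n-\zeta_n,\;\zeta_n).
\end{align*}
These vectors lie in their boxes. Inequality $e^0_n(b)>\lambda g_n(b)+\lambda^2e^1_n(b)$ reduces to $(1+\lambda)\zeta_n<r_{2n}-r_{2n+1}$. Inequality $e^3_n(a)>\lambda e^0_{n+1}(a)$ reduces to $\zeta_n+(\lambda+\lambda^2)\zeta_{n+1}<\lambda^2(r_{2n+1}-r_{2n+2})$. Both hold by the choice of $\zeta_n$. The other six inequalities follow from $\zeta_n>0$ and $\lambda<1$.
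\end{proof}

The matching upper bound is proved in the appendix.
\begin{lemma}\label{upper bound lemma}
The set of satisfiable formulae belongs to $\Sigma^1_1$.
\end{lemma}

\begin{theorem}\label{main theorem}
For each rational $\gamma\in(0,1)$ and each finite set of at least two agents, the set of valid formulae is $\Pi^1_1$-complete. In particular, it has no recursive axiomatization.
\end{theorem}
\begin{proof}
From a set of tiles, compute the regular system above, then a basic system by Lemma~\ref{expansion lemma}, and then formula $\Theta$. By Lemmas~\ref{model to solution}, \ref{solution to model}, \ref{solution to tiling}, and~\ref{tiling to solution}, formula $\neg\Theta$ is valid iff there is no recurring tiling. Membership in $\Pi^1_1$ follows from Lemma~\ref{upper bound lemma}.
\end{proof}

Note that formula $\Theta$ has modal depth two. On formulae of depth one the two semantics agree, so the lower bound appears at the first depth at which they can differ.

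\section{Finite Games}\label{finite section}

The models in the previous section are necessarily infinite. In this section we show that restricting the semantics to finite games does not restore axiomatizability.

Consider a deterministic Turing machine with a one-way tape that starts on empty input. Let $\Sigma$ consist of two disjoint copies of an alphabet for writing its configurations. A configuration is a finite word over one copy that has one letter marking the head and the state, and that ends with an end marker occurring nowhere else. Now let $\tau\triangleright\tau'$ mean that $\tau$ is a nonhalting configuration and $\tau'$ is the next one, written in the other copy and with one more tape cell. Denote the run of the machine by $\sigma^0\triangleright\sigma^1\triangleright\dots$. Choose $\lambda$ and $R$ as in Section~\ref{hardness section}.

Configurations, halting configurations, and pairs $\tau\triangleright\tau'$ read in parallel are recognized by three finite automata. Remove the states from which acceptance is impossible and add a loop with label $0$ to each accepting state. In the first two automata, label an edge that reads letter $d$ by $\overline d$, or by $\overline d-\lambda$ if $d$ is an end marker. In the third, label an edge that reads $(d,d')$ by $\overline{d-\lambda d'}$. We obtain regular sets $V_{\rm conf}$, $V_{\rm halt}$, and $V_\triangleright$.

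The first two sets consist of vectors $\overline{\val\sigma}-\lambda^{|\sigma|}$, and the third consists of vectors $\overline{\val\tau-\lambda\val{\tau'}}$. The words here are either accepted by the automaton or are infinite words without end markers. In both cases, $\tau$ and $\tau'$ have no common letter.

Consider the regular system with two modes, $q_0$ and $q$. Their boxes are $\{e\;|\;-R<e\le\overline{\val{\sigma^0}}\}$ and $(-R,R]^2$. Each mode has two demands: $\{V_{\rm conf}\}$ and $\{V_{\rm halt},\;V_\triangleright+\lambda q\}$.

\begin{lemma}\label{machine lemma}
If the machine halts, then this system has a finite solution. Otherwise, it has no solution.
\end{lemma}
\begin{proof}
If the run ends with $\sigma^n$, let $e_m=\overline{\val{\sigma^m}}-(2/\lambda)^m\zeta$. For small $\zeta>0$, sets $E_{q_0}=\{e_0\}$ and $E_q=\{e_1,\dots,e_n\}$ form a solution.

Suppose that the machine does not halt and that there is a solution. We construct vectors $e_m\le\overline{\val{\sigma^m}}$ of the solution, starting with any $e_0\in E_{q_0}$. If $e_m$ satisfied rule $V_{\rm halt}$ by means of a word $\sigma$, then $|\val{\sigma^m}-\val\sigma|<\lambda^{|\sigma|}$. Thus $\sigma$ would be finite and, by part 1 of Lemma~\ref{digit lemma}, a prefix of $\sigma^m$. Because of the end marker, $\sigma^m=\sigma$ would be halting. Hence $e_m$ satisfies the other rule. Together with the first demand, this gives $e_{m+1}\in E_q$ and words $\tau,\tau',\sigma'$ such that
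\begin{equation}\label{machine step}
\overline{\val{\sigma^m}}\ge e_m>\overline{\val\tau-\lambda\val{\tau'}}+\lambda e_{m+1},\qquad e_{m+1}>\overline{\val{\sigma'}}-\lambda^{|\sigma'|}.
\end{equation}
It follows that
$$\big|(\val{\sigma^m}-\lambda\val{\sigma'})-(\val\tau-\lambda\val{\tau'})\big|<\lambda^{|\sigma'|+1}.$$
In particular, $\sigma'$ is finite. Apply part 2 of Lemma~\ref{digit lemma} with $n=\min\{|\sigma'|,|\tau'|\}$. Because of the end markers, first $\tau'=\sigma'$, and then $\tau=\sigma^m$. Thus $\tau'=\sigma^{m+1}$, and~(\ref{machine step}) becomes
$$\overline{\val{\sigma^{m+1}}}-e_{m+1}>\lambda^{-1}\big(\overline{\val{\sigma^m}}-e_m\big)\ge0.$$
So the construction continues forever, and these differences grow without bound. This is impossible because the boxes are bounded.
\end{proof}

\begin{theorem}\label{finite theorem}
For each rational $\gamma\in(0,1)$, each finite set of at least two agents, and each class of games that contains all finite games, the set of formulae valid in this class is not recursively enumerable.
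\end{theorem}
\begin{proof}
By Lemmas~\ref{expansion lemma}, \ref{model to solution}, \ref{solution to model}, and~\ref{machine lemma}, from a machine we can compute a formula $\Theta$ that has a finite model if the machine halts and no model otherwise. Thus, $\neg\Theta$ is valid in the class iff the machine does not halt.
\end{proof}

Our models use termination and nondeterminism. The appendix shows how to remove both with the help of one more agent.
\begin{corollary}\label{deterministic corollary}
With at least three agents, validity in deterministic games without transitions to $t$ is $\Pi^1_1$-hard, and validity in finite games of this kind is not recursively enumerable.
\end{corollary}

\section{Decidability}\label{decidability section}

In this section, let $\Theta$ be a formula in which each coalition has at most one member. We may assume that the valid formula $[a]_0\top$ is a conjunct of $\Theta$ for each agent $a$, and we consider only the types that contain these conjuncts. Write $T\rightsquigarrow T'$ if each formula $\Box\psi\in T$ belongs to $T'$.

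A {\em table} assigns a subset of $[0,\infty)$ to each triple of a type, an agent, and a subformula. It is an {\em upper} table if these sets are upward closed and a {\em lower} table if they are downward closed. Informally, an upper table $Y$ lists the budgets that can be sufficient in a state of a given type, and a lower table $X$ lists those that can be insufficient. Type $T$ is {\em used} by $Y$ if some set $Y(T,a,\psi)$ is nonempty.

\begin{definition}
Fix a lower table $X$, an upper table $Y$, an agent $a$, and subformulae $\phi,\psi$. An escape is a sequence of triples $(T_i,x_i,y_i)$, where $0\le i\le n$, such that $\phi\notin T_n$ and, for $1\le i\le n$,
$$T_{i-1}\rightsquigarrow T_i,\quad y_i\le\beta y_{i-1},\quad x_i-y_i=\beta(x_{i-1}-y_{i-1}),\quad x_i\in X(T_i,a,\phi),\quad y_i\in Y(T_i,a,\psi).$$
For $x,y\ge0$, let $S^a_{\phi\psi}(T,x,y)$ mean that $x<y$ or some escape starts with $(T,x,y)$.
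\end{definition}
Informally, $S^a_{\phi\psi}(T,x,y)$ says that a strategy for maintaining $\psi$ at cost $y$ need not help to maintain $\phi$ at cost $x$. We call $X$ {\em closed for} $Y$ if $x\in X(T,a,\phi)$ whenever $S^a_{\phi\psi}(T,x,c)$ holds for all $[a]_c\psi\in T$.

\begin{definition}\label{certificate}
An upper table $Y$ is a certificate if some used type contains $\Theta$ and, for each used type $T$,
\begin{enumerate}
\item if $Y(T,a,\psi)\ne\varnothing$, then $\psi\in T$, and if $[a]_c\psi\in T$, then $c\in Y(T,a,\psi)$,
\item for each subformula $\Box\psi\notin T$, there is a used type $T'$ with $T\rightsquigarrow T'$ and $\psi\notin T'$,
\item for each subformula $[a]_c\phi\notin T$, each $\psi$, and each $y\in Y(T,a,\psi)$, statement $S^a_{\phi\psi}(T,c,y)$ holds for every lower table $X$ closed for $Y$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{certificate lemma}
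Formula $\Theta$ is satisfiable iff there is a certificate.
\end{lemma}
\begin{proof}
$(\Rightarrow)$: Given a model, let $y\in Y(T,a,\psi)$ if $w\Vdash[a]_y\psi$ for some state $w$ with $T_w=T$. Items 1 and 2 are immediate. For item 3, fix $a$, $\phi$, and a closed table $X$. Let $Z$ consist of the pairs $(w,x)$, where $x\ge0$, such that $S^a_{\phi\psi}(T_w,x,y)$ fails for some $\psi$ and $y$ with $w\Vdash[a]_y\psi$. It suffices to show that $w\Vdash[a]_x\phi$ for all $(w,x)\in Z$.

For such a pair, $\phi\in T_w$ and $y\le x$. Let the agent use her first action for maintaining $\psi$ at cost $y$. Any resulting transition costs her $u\le y\le x$. Suppose that it ends in $w'\ne t$, and let $x'=\beta(x-u)$ and $y'=\beta(y-u)$. Then $w'\Vdash[a]_{y'}\psi$. If $(w',x')\notin Z$, then an escape starts with $(T_{w'},x',y')$, and $x'\in X(T_{w'},a,\phi)$ because $X$ is closed. Adding $(T_w,x,y)$ in front gives an escape, which is a contradiction. Hence the action leads into $Z$, and Lemma~\ref{fixed point lemma} applies.

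$(\Leftarrow)$: Given a certificate, consider the ledger whose states are tuples $(T,a,y,\psi)$ with $y\in Y(T,a,\psi)$. Such a state has label $T$, the standing promises of $T$, and promise $(\{a\},y,\psi)$. We verify the last assumption of Lemma~\ref{truth lemma}. For the empty coalition, it follows from item 2 by letting all agents play $\epsilon$.

Let $F^a_{\phi\psi}(T,x,y)$ mean that $x<y$, or $\phi\notin T$, or there is a state $w'=(T',a,y',\psi)$ such that $T\rightsquigarrow T'$, $y'\le\beta y$, and $w'\nVdash[a]_{y'+\beta(x-y)}\hat\phi$. For each state $w$ with label $T$,
\begin{equation}\label{all fail}
\text{if $F^a_{\phi\psi}(T,x,y)$ for all $(\{a\},y,\psi)\in P(w)$, then $w\nVdash[a]_x\hat\phi$.}
\end{equation}
Indeed, suppose that $\phi\in T$ and let the other agents play $\epsilon$. An invoked promise is defeated by the terminal transition or by the transition to $w'$ of cost $y-\gamma y'$. An action that invokes no promise of agent $a$ is defeated in the same way as promise $(\{a\},0,\top)$.

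Let $X(T,a,\phi)$ be the set of all $x\ge0$ such that $F^a_{\phi\psi}(T,x,c)$ for all $[a]_c\psi\in T$. This is a lower table. For this table, $S$ implies $F$, by induction on the length of the escape. Indeed, $F^a_{\phi\psi}(T_1,x_1,y_1)$ and $x_1\in X(T_1,a,\phi)$ imply, by~(\ref{all fail}), that $(T_1,a,y_1,\psi)\nVdash[a]_{x_1}\hat\phi$. This gives $F^a_{\phi\psi}(T_0,x_0,y_0)$. Hence $X$ is closed for $Y$. Now items 1 and 3 and statement~(\ref{all fail}) show that $w\nVdash[a]_c\hat\phi$ for each subformula $[a]_c\phi\notin L(w)$.
\end{proof}

An upper or lower table is described by finitely many real endpoints and finitely many bits. Let $\mathcal R$ be the ordered field of real numbers with a predicate for the integer powers of $\beta$. The first-order theory of $\mathcal R$ is decidable. This was proved by van den Dries~\cite{dries} for $\beta=2$, and it holds for each real algebraic $\beta>1$~\cite[Section 4]{ay}.

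\begin{lemma}\label{definability lemma}
One can compute a first-order formula over $\mathcal R$ that expresses $S^a_{\phi\psi}(T,x,y)$ in terms of $x$, $y$, and the descriptions of $X$ and $Y$.
\end{lemma}
\begin{proof}
We may assume that $x\ge y$. Let $m$ be the number of types. Call step $i$ of an escape {\em free} if $x_i=\beta x_{i-1}$ or, equivalently, $y_i=\beta y_{i-1}$.
\begin{claim}
If an escape starts with $(T,x,y)$, then some such escape has at most $m$ steps that are not free.
\end{claim}
\begin{proof-of-claim}
Take a shortest escape. For each type $T'$ that occurs after its start, let $\xi(T')$ be the largest $x_i$ with $i\ge1$ and $T_i=T'$. Define $x'_0=x$, $x'_i=\min\{\beta x'_{i-1},\xi(T_i)\}$, and $y'_i=x'_i-\beta^i(x-y)$. By induction, $x_i\le x'_i\le\xi(T_i)$ and $y_i\le y'_i$ for $i\ge1$. Thus, triples $(T_i,x'_i,y'_i)$ form an escape of the same length.

If its step $i$ is not free, then $x'_i=\xi(T_i)$. Suppose that $T_j=T_i$ for some $j>i$. Then $x'_j\le x'_i$, and so $y'_j\le y'_i$. Delete triples $i,\dots,j-1$, keep the later values of $y'$, and recompute the later values of $x'$ from the required differences. These values do not increase and remain nonnegative. We obtain a shorter escape, which is a contradiction. Hence the steps that are not free end in distinct types.
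\end{proof-of-claim}

Along consecutive free steps, $x_i$ and $y_i$ do not decrease. So each of the $2m$ conditions $x_i\in X(T',a,\phi)$ and $y_i\in Y(T',a,\psi)$ changes its truth value at most once. Thus, the triples after the first one split into at most $(m+1)(2m+1)$ blocks, within which all steps are free and these truth values are constant.

Such a block from $(T',x',y')$ to $(T'',x'',y'')$ exists iff the truth values agree at the two ends and $(x'',y'')=\beta^n(x',y')$, where $n$ is the length of a $\rightsquigarrow$-path from $T'$ to $T''$ through types for which both conditions are true. The lengths of paths between two vertices of a finite graph form a computable finite union of sets $\{n_0+di\;|\;i\ge0\}$, where $d\ge0$. The corresponding numbers $\beta^n$ are those of the form $\beta^{n_0}z^d$, where $z\ge1$ is an integer power of $\beta$. Hence blocks are definable, and so are sequences of boundedly many blocks.
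\end{proof}

\begin{theorem}\label{decidability theorem}
For each rational $\gamma\in(0,1)$ and each finite set of agents, validity is decidable for formulae whose coalitions have at most one member. In particular, the single-agent logic is decidable.
\end{theorem}
\begin{proof}
By Lemma~\ref{definability lemma}, the existence of a certificate is expressed by a computable first-order sentence over $\mathcal R$. By Lemma~\ref{certificate lemma}, this sentence is true iff $\Theta$ is satisfiable.
\end{proof}

\section{Conclusion}\label{conclusion section}

We have shown that, for a rational discount factor and a finite nonempty set of agents, the future-money logic of budget-constrained strategies has a recursive axiomatization exactly when there is one agent. Thus, the use of today's money in~\cite{bn} is essential to the completeness theorem proved there. Our lower bounds use perfect recall and costs that depend on the whole transition. We do not know whether they hold for memoryless strategies or for games in which an agent's cost is determined by the state and her own action.

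\clearpage
\begin{center}{\sc\Large Technical Appendix}\end{center}
\appendix

\section{Upper Bound}

\noindent{\bf Lemma~\ref{upper bound lemma}} {\em The set of satisfiable formulae belongs to $\Sigma^1_1$.}
\smallskip

\begin{proof}
Fix a formula $\Theta$. For a ledger, a coalition $C$, and a subformula $\phi$, let $Z_0=\hat\phi\times[0,\infty)^C$. Let $Z_{n+1}$ consist of the pairs in $Z_0$ from which some profile of $C$ leads into $Z_n$. These sets decrease. Call the ledger {\em good} if, for each state $w$,
\begin{enumerate}
\item $L(w)$ is a type and $P(w)$ is a finite set that contains its standing promises,
\item for each subformula $[C]_x\phi\notin L(w)$, there is $n$ such that $(w,x)\notin Z_n$.
\end{enumerate}
By Lemmas~\ref{fixed point lemma} and~\ref{truth lemma}, if $\Theta$ belongs to a label of a good ledger, then $\Theta$ is satisfiable.

Conversely, let $\Theta$ hold in a state of a game $G$. Consider the ledger of all pairs $(v,P)$, labeled by $T_v$, where $v$ is a state of $G$ and $P$ is a finite set of promises. We require that $P$ contain the standing promises of $T_v$ and that each $(D,y,\psi)\in P$ have a subformula $\psi$ with $v\Vdash[D]_y\psi$. To show that this ledger is good, fix $C$ and $\phi$ and let
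$$Z=\Big\{(v,x)\;\Big|\;((v,P),x)\in\bigcap_nZ_n\text{ for some }P\Big\}.$$
It suffices to prove that $v\Vdash[C]_x\phi$ in $G$ for all $(v,x)\in Z$.

Take such $v$, $P$, and $x$. Actions outside the finite set $P$ have the same effect as $\epsilon$. So a single profile of $C$ leads from $((v,P),x)$ into all sets $Z_n$. Extend it by $\epsilon$ to a complete profile $\delta$. The promises $(D,y,\psi)$ invoked by $\delta$ have disjoint coalitions $D\subseteq C$, and $y\le_Dx$ because of the terminal transition. In game $G$, let each such $D$ use its first move for $[D]_y\psi$, and let the rest of $C$ play $\epsilon$. Any resulting transition has cost $u\le_Cx$. If it ends in $v'\ne t$, let $P'$ consist of the standing promises of $T_{v'}$ and the promises $(D,\beta(y-u),\psi)$. Under $\delta$, the ledger has a transition to $(v',P')$ whose cost agrees with $u$ on $C$. Hence $(v',\beta(x-u))\in Z$, and Lemma~\ref{fixed point lemma} applies.

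Since the sets of promises are finite, each statement $(w,x)\notin Z_n$ is witnessed by a finite tree of transitions. This tree remains a witness in any subledger that contains its states. Start with one state whose label contains $\Theta$ and close under such witnesses. The result is a countable good ledger.

A countable ledger with finite sets of promises can be coded by a set of natural numbers. The costs in a witness tree are rational linear combinations of the amounts of promises, so being good is an arithmetical property of the code. Therefore, satisfiability is a $\Sigma^1_1$ property.
\end{proof}

\section{Auxiliary Proofs}

\noindent{\bf Lemma~\ref{expansion lemma}} {\em From a regular system one can compute a basic system that has a solution (a finite solution) iff the regular system has a solution (a finite solution).}
\smallskip

\begin{proof}
First, turn each vertex $n$ of the graph of each set $V$ into a mode. Its only demand contains rule $\{\beta^2c\}+\lambda n'$ for each edge from $n$ to $n'$ with label $c$. Its box is large enough to contain $\beta^2v+\zeta$ for all path sums $v$ and all $\zeta\in(0,1]$. In the original rules, replace $V$ by $\{0\}+\gamma^2n_0$, where $n_0$ is the start vertex.

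In a solution of the new system, each $e\in E_{n_0}$ yields an infinite path by repeated use of the demands. Since the boxes are bounded, $e\ge\beta^2v$ for the sum $v\in V$ of this path. Hence the sets of the original modes form a solution of the original system.

Conversely, take a solution of the original system, and fix one inequality from Definition~\ref{solution} for each of its vectors and demands. The inequality is strict, and the sums of eventually periodic paths are dense in $V$. So we may assume that $v$ is the sum of such a path and that the inequality holds with $v+\gamma^2\zeta$ in place of $v$, for some $\zeta\in(0,1]$. For each suffix of this path, with first vertex $n$ and sum $v'$, put $\beta^2v'+\zeta$ into $E_n$. The new demands hold because $\zeta>\lambda\zeta$. Each inequality adds finitely many vectors.

Second, let $k=2N-1$. All rules now have distinct coefficients taken from $\gamma^2$, $\gamma^N$, and $\gamma^{2N}$. Add a mode with box $(0,1]^2$ and no demands, and use it in each rule for all missing coefficients among $\gamma^2,\dots,\gamma^{k+1}$. The vectors of this mode are positive and can be arbitrarily small. Thus, this changes neither solvability nor finite solvability.
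\end{proof}

\noindent{\bf Corollary~\ref{deterministic corollary}} {\em With at least three agents, validity in deterministic games without transitions to $t$ is $\Pi^1_1$-hard, and validity in finite games of this kind is not recursively enumerable.}
\smallskip

\begin{proof}
Let $\Theta$ be the formula from Definition~\ref{formula}, and let $z$ be a new variable. Obtain $\Theta'$ by replacing each subformula $[C]_x\psi$ with $[C]_x(z\vee\psi)$, from the inside out. Let $\Theta^*$ be $\neg z\wedge\Box(z\to\Box z)\wedge\Theta'$.

Suppose that $\Theta^*$ holds in a state. In the reachable states where $z$ holds, any coalition can maintain $z$ at zero cost. Thus, merging these states with $t$ gives a model of $\Theta$.

Conversely, take the model of $\Theta$ from Lemma~\ref{solution to model}. Redirect all terminal transitions to a new state, which is the only one where $z$ holds and which loops at zero cost. This gives a model of $\Theta^*$ in which a third agent $d$ has no influence and no costs. Add all transitions as new actions, and treat these actions as $\epsilon$ when other agents use them. If agent $d$ names a transition that agrees with the current state and with the actions of $a$ and $b$, then use its cost and target. Otherwise, use those of a fixed such transition.

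The new game is deterministic, and it is finite if the old one was. Coalitions contained in $\{a,b\}$ face the same possible outcomes as before, so $\Theta^*$ still holds by Lemma~\ref{fixed point lemma}. The reductions in Theorems~\ref{main theorem} and~\ref{finite theorem} now apply with $\Theta^*$ in place of $\Theta$.
\end{proof}

\end{document}
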